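# A SHORT PROOF OF THE INDEX THEOREM FOR MULTI-ARMED BANDITS IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Kaspi and Mandelbaum that index-priority strategies exist and are optimal for continuous-time bandits with independent arms. Under such a strategy, the delay of an arm is a function of its lower index envelope and of the other arms. Optimality then follows from an unconditional identity, which is obtained by comparing stopping times.

*AMS subject classifications.* Primary 60G40; secondary 93E20.

*Key words and phrases.* Multi-armed bandits, Gittins index, optional increasing paths, optimal stopping.

**1. Introduction.** In a multi-armed bandit, several independent projects, the arms, compete for one unit of effort. An arm advances, pays and reveals information only while it receives effort, and in continuous time the effort may be shared. One seeks to maximize the expected discounted reward. The solution, due in discrete time to Gittins and Jones [7], is to compute an index for each arm separately and to work where the index is largest.

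Our subject is Theorem 1 of Kaspi and Mandelbaum [10], which establishes this rule in the multiparameter model of [11]. Their proof uses excursion theory and predictable exit systems. El Karoui and Karatzas [5, 6] use martingales; see [14] for a recent account in discrete time. The shortest treatment we know of is that of Bank and Küchler [2]. It rests on a representation, at every stopping time, of the conditional future reward of an arm through the running infimum of the index restarted at that time [5, 1]. The papers [6] and [2] also go beyond the theorem considered here: the first relaxes independence, and the second characterizes all optimal strategies.

We need neither excursion theory nor the representation. The proof consists of two observations. First, an index-priority strategy sorts the time of the arms by the lower envelopes $L^k$ of their indices. The delay of arm $k$ therefore depends on that arm only through the current value of $L^k$. Second, under the measure $P(d\omega)e^{-\beta u}du$, the conditional mean of the reward given $L^k$ is $L^k$. Thus rewards can be replaced by envelopes at no cost. Apart from measure theory and optional sampling, the only result we quote is the classical theorem on Snell envelopes.

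Several ingredients are borrowed. The stopping problems go back to Whittle [16] and the comparison with the envelopes to Weber [15]. The sorted strategy is that of [11, 9, 6]. Treating a delay as a randomized stopping time is standard [13, 10]. The relations (18) below are known consequences of the theory in [5], and our direct derivation of them adapts the treatment of conditional expectation given a $\sigma$-lattice by Brunk [3] and Johansen [8]. Lemma 3(c) is a weak form of the left regularity of the index found in [10] and [2]. What we add is the short route to (18) and the observation that it suffices for optimality.

Section 2 states the theorem and reduces it to a comparison with a deteriorating bandit. Section 3 studies a single arm, and Section 4 completes the proof.

**2. Problem formulation and solution.**

2.1. *Primitives.* Fix $\beta>0$ and $D=\{1,\dots,d\}$. Arm $k\in D$ consists of a filtration $\mathscr F^k$ and a real-valued, progressively measurable reward rate $Z^k$. (A measurable adapted process has such a modification.) The filtrations are independent, right-continuous and complete, and
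$$E\int_0^\infty e^{-\beta u}|Z^k(u)|\,du<\infty,\qquad k\in D.$$
Stopping times may be infinite, $e^{-\infty}=0$, and statements about paths are understood outside a null set.

2.2. *Strategies.* A *strategy* is a process $T=(T^1,\dots,T^d)$ such that, for $t\ge0$ and $x\in[0,\infty)^d$,
$$T(0)=0,\qquad T\text{ is nondecreasing},\qquad T^1(t)+\dots+T^d(t)=t,\tag{1}$$
$$\{T(t)\le x\}\in\mathscr F(x):=\mathscr F^1(x_1)\vee\dots\vee\mathscr F^d(x_d).\tag{2}$$
Its value is
$$v(T)=\sum_k E\int_0^\infty e^{-\beta t}Z^k[T^k(t)]\,dT^k(t),\tag{3}$$
and it is *optimal* if it attains $V=\sup_Tv(T)$.

Call arm $k$ *active* at $t$ if $T^k(t')>T^k(t)$ for all $t'>t$. By (1), $T^k$ is 1-Lipschitz. Its right-continuous inverse $\zeta^k(u)=\inf\{t:T^k(t)>u\}$ therefore satisfies
$$\zeta^k(u)<t\iff u<T^k(t),\tag{4}$$
and the *delay* $\zeta^k(u)-u$ is nonnegative and nondecreasing. If $\zeta^k(u)$ is finite, then arm $k$ is active at that time and $T^k[\zeta^k(u)]=u$. By (4), $dT^k$ is the image of Lebesgue measure under $\zeta^k$, so
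$$v(T)=\sum_kE\int_0^\infty e^{-\beta\zeta^k(u)}Z^k(u)\,du.\tag{5}$$

2.3. *Solution.* The *index* of arm $k$ and its *lower envelope* are
$$\Gamma^k(t)=\operatorname*{ess\,sup}_{\tau>t}\frac{E\big[\int_t^\tau e^{-\beta u}Z^k(u)\,du\mid\mathscr F^k(t)\big]}{E\big[\int_t^\tau e^{-\beta u}\,du\mid\mathscr F^k(t)\big]},\qquad L^k(t)=\inf_{0\le u\le t}\Gamma^k(u),\tag{6}$$
where $\tau$ ranges over $\mathscr F^k$-stopping times. We use the customary version of $\Gamma^k$, as in [5] and (30) of [10]. It is constructed in Section 3.1 and is allowed to be infinite. Let $M^k$ be the closure of $\{u:\Gamma^k(u)=L^k(u)\}$. The components of its complement are the *excursion intervals*.

Fix a priority order and label the arms so that smaller labels have higher priority. A strategy $T$ is an *index-priority strategy* if the following hold for all $t$ and $k$.

- **(I1)** If arm $k$ is active at $t$, then $\Gamma^k[T^k(t)]=\max_j\Gamma^j[T^j(t)]$.
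- **(I2)** If $T^k$ increases at $t$ from the left but not to the right, or at a rate less than 1, then $T^k(t)\in M^k$.
- **(I3)** If arm $k$ is active at $t$, $j<k$ and $L^j[T^j(t)]=L^k[T^k(t)]$, then $L^j(s)<L^j[T^j(t)]$ for all $s>T^j(t)$.

THEOREM 1. *For every priority order there is an index-priority strategy $\hat T$, unique up to a null set. It is optimal, and*
$$V=E\int_0^\infty e^{-\beta t}\max_{k}L^k[\hat T^k(t)]\,dt.\tag{7}$$

REMARK. The restriction of (I3) to ties is tacit in [10]. Existence requires it: otherwise neither order works for $Z^1\equiv0$ and $Z^2\equiv\xi$, where $\xi$ is a random sign known at time 0. The restriction only enlarges the class of strategies asserted to be optimal.

2.4. *Deteriorating bandits.* This subsection is deterministic. Let $L^1,\dots,L^d$ be nonincreasing, right-continuous, locally integrable functions on $[0,\infty)$. They are then finite on $(0,\infty)$. For real $\gamma$, put
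$$\sigma^k(\gamma)=\inf\{u:L^k(u)\le\gamma\}.$$
The sets $\{L^k>\gamma\}$ and $\{L^k\ge\gamma\}$ are initial intervals, of lengths $\sigma^k(\gamma)$ and $\sigma^k(\gamma-)$.

Call a pair $(k,u)\in D\times[0,\infty)$ a *slot*. Write $(k,u)\prec(j,s)$ if $(-L^k(u),k,u)$ precedes $(-L^j(s),j,s)$ lexicographically. Thus higher levels come first, and ties between arms are broken by priority. For $u>0$, the slots preceding $(k,u)$ have total length
$$\theta^k(u)=u+h^k(L^k(u)),\qquad\text{where}\quad h^k(\gamma)=\sum_{j<k}\sigma^j(\gamma-)+\sum_{j>k}\sigma^j(\gamma)\in[0,\infty].\tag{8}$$
Call $x\in[0,\infty)^d$ a *cut* if $(k,u)\prec(j,s)$ whenever $u<x_k$ and $s>x_j$.

LEMMA 2. *For each $t\ge0$ there is exactly one cut $S(t)$ with coordinate sum $t$. It maximizes $\sum_k\int_0^{x_k}L^k(u)\,du$ over all $x\ge0$ with that sum. For $u>0$,*
$$u<S^k(t)\ \Rightarrow\ \theta^k(u)<t,\qquad\qquad u>S^k(t)\ \Rightarrow\ \theta^k(u)>t.\tag{9}$$
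*The path $S$ satisfies* (1), *and the inverse $\zeta^k$ of $S^k$ equals $\theta^k$ outside a countable set.*

PROOF. Take $S(0)=0$. The function $\sum_k\sigma^k$ is nonincreasing and right-continuous, with limits $\infty$ at $-\infty$ and $0$ at $+\infty$. Given $t>0$, there is therefore a real $\gamma$ with
$$\sum_k\sigma^k(\gamma)\le t\le\sum_k\sigma^k(\gamma-).$$
Start from $x_k=\sigma^k(\gamma)$. Raise $x_1$ up to $\sigma^1(\gamma-)$, then $x_2$ up to $\sigma^2(\gamma-)$, and so on, stopping as soon as the sum is $t$. The result is a cut. Its $k$th coordinate maximizes $y\mapsto\int_0^y(L^k(u)-\gamma)\,du$, and summing over $k$ gives the asserted maximality.

Now let $x$ be any cut with sum $t$. If $u<x_k$, every slot $(j,s)$ preceding $(k,u)$ has $s\le x_j$, so $\theta^k(u)\le u+t-x_k<t$. If $u>x_k$, every slot $(j,s)$ with $s<x_j$ precedes $(k,u)$, so $\theta^k(u)\ge u+t-x_k>t$. This proves (9). It also shows that $x_k$ is the length of $\{u>0:\theta^k(u)\le t\}$, so the cut is unique and nondecreasing in $t$. Finally, (9) gives $\theta^k(u)\le\zeta^k(u)\le\theta^k(u+)$, and $\theta^k$ is monotone. □

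2.5. *Reduction.* Section 3 shows that the envelopes in (6) are adapted and right-continuous, with $E\int_0^\infty e^{-\beta u}|L^k(u)|\,du<\infty$. Lemma 2 thus applies to them path by path and defines a process $S$. Let $\underline v(T)$ be the value (3) with $L^k$ in place of $Z^k$. By (4), (5) and Fubini's theorem,
$$\underline v(T)=E\int_0^\infty\beta e^{-\beta t}\sum_k\int_0^{T^k(t)}L^k(u)\,du\,dt.\tag{10}$$
In Section 4 we prove that $S$ is the unique index-priority strategy and that
$$v(T)\le\underline v(T)\ \text{ for every strategy }T,\qquad v(S)=\underline v(S),\tag{11}$$
$$L^k[S^k(t)]=\max_jL^j[S^j(t)]\qquad\text{for }dS^k\text{-almost every }t.\tag{12}$$

These facts imply Theorem 1. Indeed, (10), (11) and Lemma 2 give
$$v(T)\le\underline v(T)\le\underline v(S)=v(S).$$
Since $\sum_kdS^k(t)=dt$, (12) identifies $\underline v(S)$ with the right side of (7).

**3. The index process.** We fix one arm and drop its label. Let $\mathscr G$ be a $\sigma$-field independent of $\mathscr F(\infty)$, and put $\mathscr H(u)=\mathscr F(u)\vee\mathscr G$. In Section 4, $\mathscr G$ will be generated by the other arms.

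3.1. *Optimal stopping.* We use the following classical result. See Chapter 2 of [4], or Theorem 2.2 of [12] after mapping $[0,\infty]$ onto a bounded interval.

*Let $X$ be adapted to a right-continuous complete filtration $\mathscr F$ and continuous on $[0,\infty]$, with $E\sup_t|X(t)|<\infty$. Then $\operatorname{ess\,sup}_{\tau\ge t}E[X(\tau)\mid\mathscr F(t)]$ has a right-continuous version $U\ge X$, which is a supermartingale on $[0,\infty]$. The stopping time $\tau^*=\inf\{t:U(t)=X(t)\}$ satisfies $EX(\tau^*)=EU(0)$.*

Apply this to
$$X_\gamma(t)=\int_0^te^{-\beta u}(Z(u)-\gamma)\,du,\qquad\gamma\in\mathbb R,$$
and put $W_\gamma=U_\gamma-X_\gamma\ge0$. For $\gamma<\gamma'$ we have, almost surely,
$$0\le W_\gamma(t)-W_{\gamma'}(t)\le(\gamma'-\gamma)/\beta\qquad\text{for all }t.$$
Choose versions for rational $\gamma$ and extend them by uniform limits. Outside one null set, every $W_\gamma$ is then right-continuous and these bounds hold for all $\gamma<\gamma'$. Define $\Gamma(t)=\inf\{\gamma:W_\gamma(t)=0\}$, so that
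$$\Gamma(t)>\gamma\iff W_\gamma(t)>0.\tag{13}$$

This is a version of the index in (6). Indeed, the supremum defining $U_\gamma(t)$ may be restricted to $\tau>t$, by approximating $\tau$ with $\tau\vee(t+1/n)$. Hence, up to a null set, $W_\gamma(t)=0$ exactly when the essential supremum in (6) is at most $\gamma$.

By (13), $\Gamma$ is progressively measurable, and an inequality $\Gamma(t)>\gamma$ persists on some interval $[t,t+\varepsilon]$.

LEMMA 3. *Let $\gamma\in\mathbb R$ and $\sigma(\gamma)=\inf\{u:L(u)\le\gamma\}$.*

(a) *The envelope $L$ is adapted, right-continuous and constant on each excursion interval.*

(b) *The stopping time $\sigma(\gamma)$ maximizes $EX_\gamma(\tau)$ over all $\mathscr H$-stopping times $\tau$.*

(c) *Almost surely, $\Gamma[\sigma(\gamma)]\le\gamma$ on $\{\sigma(\gamma)<\infty\}$.*

PROOF. By (13), the time $\tau^*$ for $X_\gamma$ is $\tau_\gamma=\inf\{u:\Gamma(u)\le\gamma\}$, and the infimum is attained when finite. Hence
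$$\{u:L(u)>\gamma\}=\bigcup_{r>\gamma}[0,\tau_r)=[0,\sigma(\gamma)),\tag{14}$$
and $\tau_r\uparrow\sigma(\gamma)$ as $r\downarrow\gamma$. So $\sigma(\gamma)$ is a stopping time, and $L$ is adapted and right-continuous. If $L(u)>\gamma>L(u')$, then $\tau_\gamma\in(u,u']$ and $\Gamma(\tau_\gamma)=L(\tau_\gamma)$. Thus $u$ and $u'$ cannot lie in the same excursion interval, which proves (a).

By independence, $U_\gamma$ is also an $\mathscr H$-supermartingale. For every $\mathscr H$-stopping time $\tau$, optional sampling gives
$$EX_\gamma(\tau)+EW_\gamma(\tau)\le EU_\gamma(0)=EX_\gamma[\sigma(\gamma)].\tag{15}$$
The equality follows by letting $r\downarrow\gamma$ in $EU_r(0)=EX_r(\tau_r)$, with dominated convergence. Since $W_\gamma\ge0$, (15) gives (b). Taking $\tau=\sigma(\gamma)$ and using (13) gives (c). □

3.2. *Rewards and their envelope.* Let $\mu$ be the finite measure $P(d\omega)\,e^{-\beta u}du$ on $\Omega\times[0,\infty)$.

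PROPOSITION 4. *The envelope $L$ is $\mu$-integrable, and the following hold.*

(a) *$\int q\,(Z-L)\,d\mu\le0$ for every $\mathscr H$-adapted, right-continuous, nonincreasing process $q$ with values in $[0,1]$.*

(b) *$\int f(L)\,(Z-L)\,d\mu=0$ for every bounded, $\mathscr G\otimes\mathscr B(\mathbb R)$-measurable random function $f$.*

PROOF. Let $\tau$ be an $\mathscr H$-stopping time. By Lemma 3(b), neither $\sigma(\gamma)\vee\tau$ nor $\sigma(\gamma)\wedge\tau$ improves on $\sigma(\gamma)$. In view of (14), this says that
$$\int_{\{L\le\gamma,\ u<\tau\}}(Z-\gamma)\,d\mu\ \le\ 0\ \le\ \int_{\{L>\gamma,\ u\ge\tau\}}(Z-\gamma)\,d\mu.\tag{16}$$
Take $\tau=\infty$ and $\gamma\to-\infty$ on the left, and $\tau=0$ and $\gamma\to\infty$ on the right. Since $Z$ is integrable, $L$ is finite $\mu$-almost everywhere.

Consider a band $B=\{a<L\le a+\delta\}$. Apply the left inequality at level $a+\delta$ to $\tau\wedge\sigma(a)$, and the right one at level $a$ to $\sigma(a+\delta)$. On $B$ both levels are within $\delta$ of $L$, so
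$$\int_{B\cap\{u<\tau\}}(Z-L)\,d\mu\le\delta\mu(B),\qquad\int_B(Z-L)\,d\mu\ge-\delta\mu(B).\tag{17}$$
With $\tau=\infty$, this gives $|\int_B(Z-L)\,d\mu|\le\delta\mu(B)$. On each band $B=\{n<L\le n+1\}$, $n\in\mathbb Z$, the envelope does not change sign, so $\int_B|L|\,d\mu\le\int_B(|Z|+1)\,d\mu$. Hence $L$ is integrable.

Now partition $\{L\in\mathbb R\}$, respectively $\{\gamma<L<\infty\}$, into bands of width $\delta$. Summing the estimates and letting $\delta\downarrow0$, we obtain
$$\int_{\{u<\tau\}}(Z-L)\,d\mu\le0,\qquad\int_{\{L>\gamma\}}(Z-L)\,d\mu=0.\tag{18}$$

For (a), write $q(u)=\int_0^11_{\{u<\rho_y\}}\,dy$ with the $\mathscr H$-stopping times $\rho_y=\inf\{u:q(u)\le y\}$, and use the first relation in (18). The second relation gives (b) for nonrandom $f$, by the monotone class theorem. Since $(Z,L)$ is independent of $\mathscr G$, Fubini's theorem extends it to random $f$. □

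**4. Proof of Theorem 1.** It remains to prove the assertions of Section 2.5. For arm $k$ we apply Section 3 with $\mathscr G^k=\bigvee_{j\ne k}\mathscr F^j(\infty)$.

4.1. *Proof of* (11). Let $T$ be a strategy and put $q^k(u)=e^{-\beta(\zeta^k(u)-u)}$. By (5),
$$v(T)-\underline v(T)=\sum_k\int q^k\,(Z^k-L^k)\,d\mu.$$
Each $q^k$ is right-continuous and nonincreasing, with values in $[0,1]$. It is adapted to $\mathscr F^k(\cdot)\vee\mathscr G^k$, by (4) and by (2) with $x_k=u$ and $x_j=t$ for $j\ne k$. By Proposition 4(a), every term of the sum is nonpositive.

For $T=S$, Lemma 2 and (8) give
$$q^k(u)=\exp\{-\beta h^k(L^k(u))\}$$
for all but countably many $u$. The random function $h^k$ involves only the other arms. By Proposition 4(b), every term vanishes.

4.2. *Uniqueness and proof of* (12). Let $T$ be an index-priority strategy, and suppose that $t'=\zeta^k(u)$ is finite. For each $y\le u$, arm $k$ is active at $\zeta^k(y)\le t'$, so (I1) gives
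$$\Gamma^k(y)\ge\Gamma^j[T^j(\zeta^k(y))]\ge L^j[T^j(t')],\qquad j\in D.$$
Taking the infimum over $y\le u$, we get
$$L^k(u)\ge L^j[T^j(t')]\ge L^j(s)\qquad\text{for all }s>T^j(t').\tag{19}$$
If $j<k$, then (I3) forbids equality in both places. In all cases, therefore, $(k,u)\prec(j,s)$.

By (4), this applies whenever $u<T^k(t)$ and $s>T^j(t)$. So every $T(t)$ is a cut, and $T=S$ by Lemma 2. Once $S$ is known to be an index-priority strategy, the first inequality in (19) also gives (12), because $dS^k$ is the image of Lebesgue measure under $\zeta^k$.

4.3. *Existence.* We check (2) and (I1)–(I3) for $S$.

*Condition* (2). Fix $x$, and let $A$ be the set of slots that precede every slot $(k,u)$ with $k\in D$ and $u>x_k$. If $S(t)\le x$, then $A$ contains all $(j,s)$ with $s<S^j(t)$, so its length is at least $t$. Otherwise $x_k<u<S^k(t)$ for some $(k,u)$, and its length is at most $\theta^k(u)<t$. It thus suffices to show that the length of $A$ is $\mathscr F(x)$-measurable.

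By right-continuity of the envelopes, $(j,s)\in A$ exactly when the following hold:

- $s\le x_j$;
- $L^j(s)\ge L^k(x_k)$ for every $k\ne j$;
- whenever equality holds for some $k>j$, the event $\{L^k(u)<L^k(x_k)\text{ for all }u>x_k\}$ occurs.

The last event belongs to $\mathscr F^k(x_k+)=\mathscr F^k(x_k)$. Fubini's theorem now gives the required measurability.

*Condition* (I2). Suppose that $S^k(t)$ lies in an excursion interval $I$. By Lemma 3(a) and (8), $\theta^k(u)=u+b$ on $I$ for a constant $b$. Then (9) forces $t=S^k(t)+b$ and $S^k(u+b)=u$ for all $u\in I$. So $S^k$ has slope 1 in a neighborhood of $t$.

*Condition* (I3). Let arm $k$ be active at $t$, let $j\ne k$, and put $u=S^k(t)$ and $s=S^j(t)$. Given $\varepsilon>0$, choose a rational $r$ with $u<r<S^k(t+\varepsilon)$. By (1), $S^j(t+\varepsilon)<s+\varepsilon$. Since $S(t)$ and $S(t+\varepsilon)$ are cuts,
$$(j,y)\prec(k,r)\ \text{ for all }y<s,\qquad\text{and}\qquad(k,r)\prec(j,s+\varepsilon).\tag{20}$$
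If $j<k$, the second relation gives $L^j(s+\varepsilon)<L^k(r)\le L^k(u)$, which proves (I3).

*Condition* (I1). For $j\ne k$ and $r>0$, the level $L^k(r)$ is finite and independent of arm $j$. Lemma 3(c) and Fubini's theorem therefore show that, almost surely, for all $j\ne k$ and all rational $r>0$,
$$\Gamma^j[\sigma^j(c)]\le c\qquad\text{if }c=L^k(r)\text{ and }\sigma^j(c)<\infty.\tag{21}$$

In the setting of (20), suppose that $\Gamma^j(s)>\Gamma^k(u)$. Take $\varepsilon$ so small that $\Gamma^j>\Gamma^k(u)$ on $[s,s+\varepsilon]$. With the corresponding $r$, put $c=L^k(r)\le\Gamma^k(u)$.

The first relation in (20) gives $\Gamma^j\ge L^j\ge c$ on $[0,s)$, so $L^j(s+\varepsilon)\ge c$. The second relation then forces $L^j(s+\varepsilon)=c$ and $k<j$. Since $k<j$, the first relation improves to $L^j>c$ on $[0,s)$. Hence $\sigma^j(c)$ lies in $[s,s+\varepsilon]$, where $\Gamma^j>c$. This contradicts (21).

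Thus $S$ is an index-priority strategy, and Theorem 1 follows as shown in Section 2.5. □
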